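# Inference in dynamic discrete choice problems under near-rational behavior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference in a dynamic discrete choice model presumes that agents solve the model exactly. We ask how much of it survives when they do not. Agents may follow any decision rule, including rules that depend on history, provided that shocks and transitions follow the model and future shocks are not foreseen. We measure misspecification by the total utility that their mistakes cost in the sample.

Our main result is a finite-sample inequality. Suppose that this cost is at most $\rho$. If the model gives an event the probability of $|N(0,1)|>z$, then its true probability is at most that of $|N(0,1)|>z-\sqrt{2\kappa\rho}$. The constant $\kappa$ is determined by a one-period problem and cannot be lowered. It equals one for standard logit shocks, and it is finite for probit shocks with finitely many states. Whenever $\kappa$ is finite, any test becomes robust once $\sqrt{2\kappa\rho}$ is added to its two-sided normal critical value.

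We also prove two optimality results for logit models with finitely many states and i.i.d. sampling. For fixed $\rho$, known transitions and a regular parameter, the adjusted 95% interval based on the $K$-stage pseudo-likelihood estimator is asymptotically at least 84% efficient. If $\rho$ grows faster than $\ln n$ and choice probabilities stay away from zero, an adjusted likelihood ratio set is asymptotically sharp among parameters with the correct transition law. This case includes global misspecification.

**Keywords:** dynamic discrete choice, misspecification, near-rationality, finite-sample inference, isoperimetric inequality.

**JEL Classification Codes:** C12, C25, C61.

## 1 Introduction

This paper studies inference in single-agent dynamic discrete choice models whose description of behavior is wrong. The starting point is Bugni and Ura (2019). They let the distribution of an i.i.d. sample approach the model at an unknown rate $n^{-\delta}$, and derive the limiting distribution of the $K$-stage likelihood ($K$-ML) and minimum distance ($K$-MD) estimators. The asymptotic bias turns out to be the same for every $K$.

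That analysis leaves the researcher without a valid confidence set, because the bias is unknown. It also excludes errors that do not vanish and errors that depend on history, such as those of an agent who is still learning. The question behind it is how far misspecification can distort a statistical conclusion.

We answer this question by measuring misspecification in the agents' own units. Each observed decision has a cost, which is the lifetime utility lost relative to the decision that the model prescribes. Let $R_n$ be the sum of these costs in the sample. We keep the model's laws for shocks and transitions, and we rule out foresight of future shocks. Behavior is otherwise unrestricted.

We obtain three results. The first is that, for every sample size, every event $E$ and every $\rho\ge0$,

$$
\Pr\nolimits_{\rm model}(E)=\Pr(|N(0,1)|>z)\quad\Longrightarrow\quad \Pr(E,\ R_n\le\rho)\le\Pr\big(|N(0,1)|>z-\sqrt{2\kappa\rho}\big).
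$$

Here $\kappa$, assumed finite, is the largest relative entropy that a single decision can generate per unit of expected cost. The normal distribution appears although nothing is approximated. Since $E$ is arbitrary, the same correction serves every estimator, every $K$ and every weight matrix.

The second result is that the inequality is sharp. In every model it fails if $\kappa$ is replaced by a smaller number. Across logit models, the bound is approached at every significance level as $\rho$ grows.

The third result is that little is lost by using a universal correction. In finite logit models with i.i.d. sampling, under the conditions of Section 4, it yields nearly shortest intervals when $\rho$ is fixed. It yields asymptotically sharp confidence sets when $\rho$ grows faster than $\ln n$. These cases include $\delta=1/2$ and $0\le\delta<1/2$, respectively.

Measuring departures from a model by their utility cost is an old idea; see Akerlof and Yellen (1985), Cochrane (1989) and Chetty (2012). Nekipelov, Syrgkanis and Tardos (2015) apply it to learning bidders. The identity between expected cost and relative entropy in the logit model is also known. It is an instance of the convex duality in Chiong, Galichon and Shum (2016), and it underlies the entropy methods surveyed by Rawat and Rust (2026).

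The closest econometric results are in Andrews, Gentzkow and Shapiro (2020), Armstrong and Kolesár (2021) and Bonhomme and Weidner (2022). They show that a local perturbation biases a regular estimator by at most a multiple of its standard error, and the last two papers construct bias-aware intervals. For i.i.d. local perturbations of a logit model, this approach already gives the term $\sqrt{2\kappa\rho}$ as an asymptotic bias bound. We show that the same term is an exact bound for all procedures, all sample sizes and history-dependent behavior. Christensen and Connault (2023) and Chen (2025) allow non-vanishing errors in the law of the unobservables, and Deaner (2020) allows errors in the researcher's solution of the model. These papers maintain optimal behavior.

Our inequality resembles the Gaussian isoperimetric inequality (Borell, 1975). The plan of proving a one-step inequality and iterating it follows Bobkov (1997). Deriving concentration from a comparison of cost and entropy goes back to Marton (1986), and Gozlan (2009) proves a converse. Our comparison runs in the opposite direction, as in Augeri (2021), and it limits what an agent can achieve. Etesami, Mahloujifar and Mahmoody (2020) study the complementary problem of what sequential tampering can achieve. To our knowledge, Theorem 3.1 is new.

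Section 2 describes the model and its misspecification. Section 3 states the general result, Section 4 applies it, and Section 5 gives magnitudes. Section 6 concludes. All proofs are in the appendix.

We use the following notation. The standard normal distribution function and density are $\Phi$ and $\phi$, and $y_+\equiv\max\{y,0\}$. Let $T(z)\equiv2\Phi(-z)$ for $z\in[0,\infty]$ and $T(z)\equiv1$ for $z<0$. Let $Z:[0,1]\to[0,\infty]$ be the inverse of $T$ on $[0,\infty]$, so that $Z(0.05)\approx1.96$. Finally, $KL(Q\|P)\equiv\sum_aQ(a)\ln[Q(a)/P(a)]$.

## 2 Setup

### 2.1 The econometric model

The model is that of Rust (1987). An agent observes a state $x$ in a Borel space $X$ and a shock $\epsilon\in\mathbb R^A$ with law $g_\theta(\cdot|x)$. She chooses $a$ from a finite set $A$ with $|A|\ge2$ and receives $u_\theta(x,a)+\epsilon(a)$. The next state has law $f_\theta(\cdot|x,a)$, and the discount factor is $\beta\in(0,1)$. The choice-specific values solve

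$$
v_\theta(x,a)=u_\theta(x,a)+\beta\iint\max_b\,[v_\theta(x',b)+\epsilon'(b)]\ g_\theta(d\epsilon'|x')\,f_\theta(dx'|x,a).
$$

The conditional choice probability (CCP) $P_\theta(a|x)$ is the probability that $a$ maximizes $v_\theta(x,\cdot)+\epsilon(\cdot)$.

**Assumption 1.** The functions $u_\theta$ and $E[\,\|\epsilon\|\mid x]$ are bounded. At every state, the maximizer is almost surely unique and every $P_\theta(a|x)$ is positive.

Until Section 4, $x$ may have components that the researcher does not observe, such as permanent types or serially correlated tastes. We call the model *logit with scale $\sigma$* if the $\epsilon(a)/\sigma$ are i.i.d. standard Gumbel.

The *cost* of action $a$ is

$$
c_\theta(a,x,\epsilon)\equiv\max_b\,[v_\theta(x,b)+\epsilon(b)]-[v_\theta(x,a)+\epsilon(a)].
$$

It includes all future consequences of the action. By telescoping the Bellman equation, the lifetime utility lost by a strategy equals the expected discounted sum of its costs.

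A *one-period rule* at $x$ is a possibly randomized map from $\epsilon$ to $A$. Let $Q$ be the law of its action. Define

$$
\kappa_\theta\equiv\sup\ \frac{KL\big(Q\,\|\,P_\theta(\cdot|x)\big)}{E[c_\theta(a,x,\epsilon)\mid x]},\tag{2.1}
$$

where the supremum is over states and one-period rules, and $0/0\equiv0$.

**Lemma 2.1.** Under Assumption 1:

(a) In the logit model with scale $\sigma$, $\kappa_\theta=1/\sigma$. The least expected cost of generating a strictly positive $Q$ at $x$ is $\sigma KL(Q\|P_\theta(\cdot|x))$.

(b) If $\epsilon$ is the sum of logit shocks with scale $\sigma$ and an independent vector $\xi$, then $\kappa_\theta\le1/\sigma$.

(c) Suppose that all CCPs are at least $\iota>0$, and that $\epsilon(a)-\epsilon(b)$ has a conditional density bounded by $B$ whenever $a\ne b$. Then $\kappa_\theta\le4B|A|^2/\iota$.

Parts (a) and (b) involve neither the state space nor the discount factor. Part (c) covers nondegenerate probit models with finitely many states.

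### 2.2 Misspecification

The sample is $w\equiv(w_1,\dots,w_n)$, with $w_i\equiv(x_i,a_i,x_i')$. A *design* is a sequence of kernels $m_i(dx_i|w_1,\dots,w_{i-1})$. Examples are i.i.d. states, a single time series with $x_i=x'_{i-1}$, and a panel. Let $\mathcal F_i$ be the $\sigma$-field generated by $\{(w_j,\epsilon_j)\}_{j\le i}$.

**Assumption 2.** The data generating process (DGP) satisfies the following for every $i\le n$.

(a) Given $\mathcal F_{i-1}$, the state $x_i$ has law $m_i(\cdot|w_1,\dots,w_{i-1})$.

(b) Given $(\mathcal F_{i-1},x_i)$, the shock $\epsilon_i$ has law $g_\theta(\cdot|x_i)$.

(c) Given $(\mathcal F_{i-1},x_i,\epsilon_i,a_i)$, the next state $x_i'$ has law $f_\theta(\cdot|x_i,a_i)$.

The action may depend in any way on the past, on $(x_i,\epsilon_i)$ and on extraneous randomness. We write $\Pr$ for the true law. We write $\Pr_\theta$ for the law with the same design and optimal actions. In particular, with i.i.d. states, $\Pr_\theta$ uses the actual state distribution, which the model leaves unspecified. The amount of misspecification is

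$$
R_n\equiv\sum_{i=1}^nc_\theta(a_i,x_i,\epsilon_i).
$$

We give three illustrations.

First, take a finite logit model with correct transitions and i.i.d. observations whose true CCPs satisfy $P_n^*=P_\theta+O(n^{-\delta})$. Bugni and Ura motivate such CCPs by an omitted payoff term, a neglected second type of agent, and trembling choices. By Lemma 2.1(a), the same data can be generated with $E[R_n]=O(n^{1-2\delta})$. Inference depends only on the law of the data, so we may always use the cheapest behavior that generates it. Thus $\delta=1/2$ corresponds to a bounded total cost, and $\delta=0$ to a bounded cost per observation.

Second, an agent may learn by trial and error. Her choices are then neither stationary nor Markov, and $R_n$ is her cumulative regret.

Third, an agent may know the researcher's test, follow its progress, and deviate when doing so is cheap and most likely to cause a rejection.

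## 3 General result for arbitrary procedures

**Theorem 3.1 (General result).** Suppose that Assumptions 1–2 hold and that $\kappa_\theta\le\kappa<\infty$. For every $n$, every measurable set $E$ of samples and every $\rho\ge0$,

$$
\Pr(w\in E,\ R_n\le\rho)\ \le\ T\Big(Z\big(\Pr\nolimits_\theta(w\in E)\big)-\sqrt{2\kappa\rho}\Big).\tag{3.1}
$$

To use the theorem, fix a level $\gamma\in(0,1)$ and take any confidence set $CS_n$. Then

$$
\Pr\nolimits_\theta(\theta\notin CS_n)\le T\big(Z(\gamma)+\sqrt{2\kappa\rho}\big)\quad\Longrightarrow\quad\Pr(\theta\notin CS_n)\le\gamma+\Pr(R_n>\rho).\tag{3.2}
$$

The researcher therefore needs to study her procedure only under correct specification, analytically or by simulation. Both $\kappa$ and $\rho$ may depend on $\theta$, which allows a budget stated in money.

The next result describes three senses in which (3.1) is sharp.

**Theorem 3.2 (Sharpness).** All models and DGPs below satisfy Assumptions 1–2.

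(a) In any model, if $0<\kappa<\kappa_\theta\le\infty$, then (3.1) fails for some $n$, $E$, $\rho$ and some DGP with i.i.d. observations.

(b) In any logit model with scale $\sigma$, and for every $\rho>0$, the supremum of $Z(\Pr_\theta(E))-Z(\Pr(E,R_n\le\rho))$ equals $\sqrt{2\rho/\sigma}$. The supremum is over sample sizes, designs, DGPs and events for which both probabilities are positive.

(c) Fix $z,\eta>0$. For every sufficiently large $\rho$, there are a binary logit model with $\sigma=1$, a DGP and an event $E$ such that

$$
Z(\Pr\nolimits_\theta(E))\ge z+\sqrt{2\rho}-\eta\qquad\text{and}\qquad\Pr(E,\ R_n\le\rho)\ge T(z)-\eta.
$$

By Theorems 3.1 and 3.2(a), the one-period comparison of entropy and expected cost in (2.1) is equivalent to (3.1) holding for all samples, with the same constant.

The proof of Theorem 3.1 tracks two quantities as the sample unfolds: the model's conditional probability of $E$, and the unspent budget. We evaluate the right side of (3.1) at this pair and show that the result is a supermartingale under every behavior. The difficulty is that the agent sees her shock before acting, so she can deviate exactly when it is cheap. Lemma A.1 bounds the value of this option.

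**Remark 3.1.** The chain rule shows that the relative entropy of the sample is at most $\kappa E[R_n]$. Used alone, this calls for a critical value of about $\sqrt{2\kappa\rho/\gamma}$ when $\rho$ is large. At the 5% level, that is about 4.5 times the value in (3.2).

**Remark 3.2.** The one-sided version of (3.1), which the Gaussian limit suggests, is false. Take one binary logit decision with $\sigma=1$ and log odds $-\rho/2$. An agent who takes the unlikely action whenever it costs at most $\rho$ moves its log odds to $\rho/2$. For large $\rho$, this moves $\Phi^{-1}$ of its probability by about $2\sqrt\rho>\sqrt{2\rho}$.

**Remark 3.3.** Foresight must be excluded. An agent who foresees the shocks of $n$ fair binary logit decisions can fix the parity of her actions by reversing the closest one. This raises a probability from $1/2$ to $1$ at cost $O_p(1/n)$.

**Remark 3.4.** Assumption 2(c) can be dropped when $X$ is finite and $f_\theta>0$. Treat each transition as a logit decision by nature, with values $\ln f_\theta(\cdot|x,a)$ and fresh shocks of scale one. Let $R_n^f$ be nature's total cost. Apply Lemma A.1(b), instead of Jensen's inequality, to the transitions in the proof. This gives $\Pr(E,\ \kappa R_n+R_n^f\le\rho)\le T(Z(\Pr_\theta(E))-\sqrt{2\rho})$.

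## 4 Applications of the general result

In this section, $X$ is finite and observed, and Assumption 1 holds at every $\theta$. We write $\theta=(\alpha,\theta_f)$, where $\theta_f$ governs the transitions.

### 4.1 $K$-ML and $K$-MD estimators

Let $\ell\ne0$, and let $\ell'\hat\alpha_n$ be an estimator of $\ell'\alpha$ with standard error $\hat s_n$. For a fixed $\rho>0$, define

$$
CI_n\equiv\ell'\hat\alpha_n\pm\big(Z(\gamma)+\sqrt{2\kappa\rho}\big)\hat s_n.\tag{4.1}
$$

The following assumption is used only for the efficiency bound.

**Assumption 3.** The model is logit with known scale $\sigma$ and known transitions, and the states are i.i.d. with a fixed law. The CCPs are twice continuously differentiable near an interior point $\alpha^*$, where the information matrix $I$ is nonsingular.

**Theorem 4.1 (Bounded total cost).**

(a) Let $\theta_n$ satisfy $\kappa_{\theta_n}\le\kappa<\infty$, and suppose that $\ell'(\hat\alpha_n-\alpha_n)/\hat s_n\to_dN(0,1)$ under $\Pr_{\theta_n}$. For any DGPs satisfying Assumption 2 at $\theta_n$,

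$$
\limsup_n\ \Pr(\ell'\alpha_n\notin CI_n,\ R_n\le\rho)\le\gamma.
$$

(b) Suppose that Assumption 3 holds. Let $\widetilde{CI}_n$ be measurable confidence sets with $\liminf_n\Pr(\ell'\alpha_n\in\widetilde{CI}_n)\ge1-\gamma$ whenever $\alpha_n=\alpha^*+O(n^{-1/2})$, Assumption 2 holds at $\alpha_n$, and $\Pr(R_n>\rho)\to0$. Then

$$
\liminf_n\ \sqrt n\,E_{\alpha^*}[\text{length of }\widetilde{CI}_n]\ \ge\ 2s\Big[(1-\gamma)\big(\zeta+\sqrt{2\rho/\sigma}\big)+\phi(\zeta)\Big],
$$

where $s^2\equiv\ell'I^{-1}\ell$ and $\zeta\equiv\Phi^{-1}(1-\gamma)$.

Part (a) requires asymptotic normality only under correct specification. For the $K$-ML and $K$-MD estimators, this holds under the regularity conditions of Bugni and Ura (2019, Theorems 4.1–4.2). The critical value in (4.1) is common to all of these estimators. Among the resulting intervals, the feasible weight matrix that minimizes variance therefore gives the asymptotically shortest one.

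With known transitions, the $K$-ML estimator has asymptotic variance $I^{-1}$ (Aguirregabiria and Mira, 2002). With $\kappa=1/\sigma$, $\sqrt n$ times the length of (4.1) then tends to $2s(Z(\gamma)+\sqrt{2\rho/\sigma})$. For $\gamma=0.05$ and every $\rho$, the bound in part (b) exceeds 84% of this limit. The proof of that bound follows Pratt (1961) and Armstrong and Kolesár (2021).

### 4.2 Likelihood ratio sets

When $\rho$ grows with $n$, (3.2) involves very small probabilities, and asymptotic normality is not enough. We use an exact bound instead. Let $\hat P_n$ be the frequency estimator of the CCPs, and define

$$
LR_n(\theta)\equiv\sum_{i=1}^n\ln\frac{\hat P_n(a_i|x_i)}{P_\theta(a_i|x_i)},
$$

$$
CS_n(\rho)\equiv\Big\{\theta:\ LR_n(\theta)\le|A||X|\ln(n+1)-\ln T\big(Z(\gamma)+\sqrt{2\kappa_\theta\rho}\big)\Big\}.
$$

**Theorem 4.2 (Growing total cost).** Suppose that $\kappa_\theta<\infty$ for every $\theta$.

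(a) For every $n$, $\rho$, $\theta$ and every DGP satisfying Assumption 2,

$$
\Pr(\theta\notin CS_n(\rho),\ R_n\le\rho)\le\gamma.
$$

For the remaining parts, let the model be logit with scale $\sigma$, and let $\rho_n/\ln n\to\infty$. Let the observations be i.i.d., with state law $m_n^*$, CCPs $P_n^*$ and transitions $f_{\theta_n}$. Suppose that $P_n^*$ and $P_{\theta_n}$ are bounded below by some $\iota>0$, and set

$$
L_n\equiv n\sigma\sum_xm_n^*(x)\,KL\big(P_n^*(\cdot|x)\,\|\,P_{\theta_n}(\cdot|x)\big).
$$

(b) If $\liminf L_n/\rho_n>1$, then $\Pr(\theta_n\in CS_n(\rho_n))\to0$.

(c) If $\limsup L_n/\rho_n<1$, then every confidence set with the guarantee in (a) at $\rho=\rho_n$ contains $\theta_n$ with probability at least $1-\gamma-o(1)$.

Among parameters with the correct transition law, and away from the boundary $L_n/\rho_n=1$, our set thus excludes every value that any valid set can exclude consistently.

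Global misspecification is the case of a fixed DGP and $\rho_n=n\bar\rho$. The dividing line is then the population likelihood contour on which $\sigma\sum_xm^*(x)KL(P^*(\cdot|x)\|P_\theta(\cdot|x))=\bar\rho$. Given the transitions, the pseudo-true value of Rust's estimator minimizes the left side. By Lemma 2.1(a), it is the preference under which observed behavior requires the least costly mistakes.

## 5 Numerical illustration

Table 1 evaluates the formulas for the logit model at $\gamma=0.05$. No simulation is involved.

| $\rho/\sigma$ | Bound on the size of an unadjusted 5% test | Adjusted critical value | Adjusted nominal level | Efficiency bound, Theorem 4.1 |
|---|---|---|---|---|
| 0.125 | 0.144 | 2.46 | $1.4\times10^{-2}$ | 0.87 |
| 0.5 | 0.337 | 2.96 | $3.1\times10^{-3}$ | 0.88 |
| 2 | 1 | 3.96 | $7.5\times10^{-5}$ | 0.90 |
| 8 | 1 | 5.96 | $2.5\times10^{-9}$ | 0.92 |

*Table 1: Consequences of a total cost $\rho$.*

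Rust's (1987) estimates put the cost of replacing a bus engine at roughly $10\sigma$. Mistakes that add up to a fifth of one replacement, over the whole sample, therefore double the critical value. In the setting of Theorem 4.1(b), most of this widening is unavoidable.

The data cannot supply an upper bound on $\rho$, because an agent with one preference can imitate an agent with another. A researcher can instead report how much cost a finding tolerates. An exact $p$-value $q<\gamma$ remains significant for all $\rho\le[Z(q)-Z(\gamma)]^2/(2\kappa)$. In the logit model, with $q=10^{-6}$ and $\gamma=0.05$, this is about $4.3\sigma$.

## 6 Conclusion

Suppose that shocks and transitions follow the model, agents do not foresee future shocks, and $\kappa$ is finite. Then mistakes with total cost $\rho$ are worth at most $\sqrt{2\kappa\rho}$ units on the two-sided normal scale, whatever the procedure and the sample size. The constant is best possible, and one correction covers local, global and history-dependent misspecification of behavior.

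Our optimality results for confidence sets concern finite logit models. With other shock distributions the correction remains valid, but it may be conservative for a particular procedure.

## A Appendix

### A.1 Additional notation

For $q\in[0,1]$, define

$$
U(q,\rho)\equiv T\big(Z(q)-\sqrt{2\rho}\big)\ \text{ if }\rho\ge0,\qquad U(q,\rho)\equiv0\ \text{ if }\rho<0.
$$

In a logit model, the *imitation rule* for a strictly positive $Q$ at $x$ maximizes $v_\theta(x,a)+\epsilon(a)+\sigma h(a)$, where $h(a)\equiv\ln[Q(a)/P_\theta(a|x)]$. The proofs use Lemmas A.1 and A.2, which appear in Section A.3.

### A.2 Proofs of theorems

**Proof of Theorem 3.1.** Let $w^i\equiv(w_1,\dots,w_i)$ and $q_n(w^n)\equiv1[w^n\in E]$. Define backward

$$
\tilde q_i(w^{i-1},x,a)\equiv\int q_i(w^{i-1},x,a,x')\,f_\theta(dx'|x,a),
$$

$$
q_{i-1}(w^{i-1})\equiv\int\sum_aP_\theta(a|x)\,\tilde q_i(w^{i-1},x,a)\ m_i(dx|w^{i-1}).
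$$

Then $q_0=\Pr_\theta(w\in E)$. Let $R_0\equiv0$, $b_i\equiv\kappa(\rho-R_i)$ and $Y_i\equiv U(q_i(w^i),b_i)$. We take three conditional expectations under the true law.

First, $b_i$ is known given $(\mathcal F_{i-1},x_i,\epsilon_i,a_i)$. Assumption 2(c) and the concavity in Lemma A.1(a) give

$$
E[Y_i\mid\mathcal F_{i-1},x_i,\epsilon_i,a_i]\le U\big(\tilde q_i(w^{i-1},x_i,a_i),b_i\big)\le\max_aU\big(\tilde q_i(w^{i-1},x_i,a),\ b_{i-1}-\kappa c_\theta(a,x_i,\epsilon_i)\big).
$$

Second, the last expression does not involve $a_i$. Assumption 2(b) and Lemma A.1(b) give

$$
E[Y_i\mid\mathcal F_{i-1},x_i]\le U\Big(\sum_aP_\theta(a|x_i)\,\tilde q_i(w^{i-1},x_i,a),\ b_{i-1}\Big).
$$

Third, Assumption 2(a) and concavity give $E[Y_i\mid\mathcal F_{i-1}]\le Y_{i-1}$.

Hence $E[Y_n]\le U(q_0,\kappa\rho)$. Since $U(0,b)=0$ and $U(1,b)=1[b\ge0]$, we have $Y_n=1[w\in E,\ R_n\le\rho]$. This proves (3.1). ∎

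**Proof of Theorem 3.2.** We use two consequences of Mills' ratio. As $q\to0$, $Z(q)=\sqrt{2\ln(1/q)}+o(1)$. As $t\to\infty$, $Z(\Phi(-t))=t+o(1)$.

*Part (a).* Choose a state $x$ and a rule with action law $Q$ and expected cost $C$ such that $D\equiv KL(Q\|P)>\kappa C$, where $P\equiv P_\theta(\cdot|x)$. Choose $\eta>0$ with $D-\eta>\kappa(C+\eta)$. Draw every observation at $x$ and apply the rule independently. Set

$$
E_n\equiv\Big\{\prod_iQ(a_i)/P(a_i)\ge e^{n(D-\eta)}\Big\},\qquad\rho_n\equiv n(C+\eta).
$$

By the law of large numbers, the left side of (3.1) tends to one. By Markov's inequality, $\Pr_\theta(E_n)\le e^{-n(D-\eta)}$. Hence $Z(\Pr_\theta(E_n))-\sqrt{2\kappa\rho_n}\to\infty$, and the right side tends to zero.

*Part (b).* The upper bound is Theorem 3.1. For the lower bound, fix $x$ and $0<b<\sqrt{2\rho/\sigma}$. Let $e:A\to\mathbb R$ have mean zero and variance one under $P\equiv P_\theta(\cdot|x)$. Draw every observation at $x$, and use the imitation rule for $Q_n\equiv P(1+be/\sqrt n)$. Lemma A.2 gives $R_n\to_p\sigma b^2/2<\rho$.

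Let $E_n\equiv\{\sum_ie(a_i)\ge t\sqrt n\}$. By the central limit theorem, $\Pr_\theta(E_n)\to\Phi(-t)$ and $\Pr(E_n,R_n\le\rho)\to\Phi(b-t)$. The difference of the $Z$-values of these limits tends to $b$ as $t\to\infty$. Now let $b\uparrow\sqrt{2\rho/\sigma}$.

*Part (c).* Fix $B>0$ with $e^{-B}<\eta/2$. Take $\rho>2B$ and $r\equiv\sqrt{2\rho}$. Let $X=[0,\rho]$, $A=\{1,2\}$, $u(x,1)=-x$ and $u(x,2)=0$, with transitions that do not depend on the action. Then $P_\theta(1|x)=1/(1+e^x)$.

For large $N$, choose $Q_N$ with $D_N\equiv KL(Q_N\|(\tfrac12,\tfrac12))=(\rho-2B)/N$. The sample has size $N+1$. It starts with observations at state $0$, in which agents imitate $Q_N$. Let

$$
S_k\equiv\sum_{i\le k}\big[\ln(2Q_N(a_i))-D_N\big],
$$

and let $\tau$ be the first $k\le N$ with $S_k\ge zr$. This phase ends at $\tau$, or at $N$ if there is no such $k$. If $\tau$ exists, observation $\tau+1$ is drawn at $x^*\equiv\rho-2B-\tau D_N$, and the agent takes action 1. All other observations are at state $0$ with optimal actions. Let $E$ be the event that $\tau$ exists and $a_{\tau+1}=1$.

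Changing measure on the first $\tau$ observations gives

$$
\Pr\nolimits_\theta(E)=E\big[1[\tau\text{ exists}]\ e^{-S_\tau-\tau D_N}P_\theta(1|x^*)\big]\le e^{-zr-\rho+2B}.
$$

Therefore $Z(\Pr_\theta(E))\ge r+z-o(1)$ as $\rho\to\infty$, uniformly in $N$.

Now fix $\rho$ and let $N\to\infty$. Under the true law, the increments of $S_k$ in the first phase are centered and uniformly small, with variance $(2+o(1))D_N$. By the invariance and reflection principles, $\Pr(E)\to T(zr/\sqrt{2\rho-4B})$.

By Lemma A.2 and Kolmogorov's maximal inequality, the first $\tau$ decisions cost $\tau D_N+o_p(1)$. The next one costs $(x^*+\epsilon(2)-\epsilon(1))_+$, which exceeds $x^*+B$ with probability at most $e^{-B}$. Outside that event, the total cost on $E$ is at most $\rho-B+o_p(1)$. Hence

$$
\liminf_N\ \Pr(E,\ R_{N+1}\le\rho)\ge T\big(zr/\sqrt{2\rho-4B}\big)-\eta/2.
$$

The first term on the right tends to $T(z)$ as $\rho\to\infty$. The claim follows by taking $\rho$ large and then $N$ large. ∎

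**Proof of Theorem 4.1.** *Part (a).* Under $\Pr_{\theta_n}$, the noncoverage probability tends to $T(Z(\gamma)+\sqrt{2\kappa\rho})$. Apply Theorem 3.1 and the continuity of $U(\cdot,\kappa\rho)$.

*Part (b).* Let $r\equiv\sqrt{2\rho/\sigma}$ and $\alpha_n(t)\equiv\alpha^*+tI^{-1}\ell/(s\sqrt n)$. Then $\ell'\alpha_n(t)=\ell'\alpha^*+ts/\sqrt n$.

Take $t,t'$ with $|t-t'|<r$. Let agents with parameter $\alpha_n(t)$ imitate the CCPs of $\alpha_n(t')$. A second-order expansion of $KL$ and Lemma A.2 give $R_n\to_p\sigma(t-t')^2/2<\rho$. The data have law $\Pr_{\alpha_n(t')}$, so the coverage requirement implies

$$
\liminf_n\ \Pr\nolimits_{\alpha_n(t')}\big(\ell'\alpha_n(t)\in\widetilde{CI}_n\big)\ge1-\gamma.
$$

Under $\Pr_{\alpha^*}$, the log likelihood ratio of $\alpha_n(t')$ to $\alpha^*$ converges in law to $N(-t'^2/2,t'^2)$. By the Neyman–Pearson lemma, the same event has lower limiting probability at least $\Phi(\zeta-|t'|)$ under $\Pr_{\alpha^*}$. The supremum of this bound over $t'$ is $\Phi(\zeta-(|t|-r)_+)$.

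By Fubini's theorem and Fatou's lemma, the lower limit in the theorem is at least

$$
s\int\Phi\big(\zeta-(|t|-r)_+\big)\,dt=2s\big[(1-\gamma)(r+\zeta)+\phi(\zeta)\big].\qquad∎
$$

**Proof of Theorem 4.2.** *Part (a).* Define $\hat P_n$ to be uniform at unvisited states. It takes at most $(n+1)^{|A||X|}$ values. For each value $Q$, the product $\prod_iQ(a_i|x_i)/P_\theta(a_i|x_i)$ has mean one under $\Pr_\theta$, whatever the design. Markov's inequality and a union bound give

$$
\Pr\nolimits_\theta(LR_n(\theta)>t)\le(n+1)^{|A||X|}e^{-t}.
$$

Thus $\Pr_\theta(\theta\notin CS_n(\rho))\le T(Z(\gamma)+\sqrt{2\kappa_\theta\rho})$, and Theorem 3.1 applies.

*Part (b).* The threshold defining $CS_n(\rho_n)$ is $(1+o(1))\rho_n/\sigma$. Let $h_n\equiv\ln(P_n^*/P_{\theta_n})$. Since $\hat P_n$ maximizes the unrestricted likelihood, $LR_n(\theta_n)\ge\sum_ih_n(a_i|x_i)$. This sum has mean $L_n/\sigma$.

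We have $|h_n|\le|P_n^*-P_{\theta_n}|/\iota$. By Pinsker's inequality, the variance of the sum is at most $L_n/(2\sigma\iota^2)$. Chebyshev's inequality then bounds the inclusion probability by $O(1/L_n)$, which tends to zero.

*Part (c).* Let agents with parameter $\theta_n$ imitate $P_n^*$. This generates the stated law of the data and satisfies Assumption 2. Lemma A.2 gives $E[R_n]=L_n$ and $\mathrm{Var}(R_n)\le2\sigma\ln(1/\iota)L_n$. Hence $\Pr(R_n>\rho_n)\to0$, and the guarantee in (a) gives the claim. ∎

### A.3 Proofs of lemmas

**Proof of Lemma 2.1.** Fix $x$, and write $P\equiv P_\theta(\cdot|x)$ and $c(a)\equiv c_\theta(a,x,\epsilon)$.

*Part (a).* The log-sum formula for Gumbel shocks gives, for every $h\in\mathbb R^A$,

$$
E\max_a\,[h(a)-c(a)/\sigma]=\ln\sum_aP(a)e^{h(a)}.\tag{A.1}
$$

A rule with action law $Q$ and expected cost $C$ therefore satisfies $C/\sigma\ge\sum_aQ(a)h(a)-\ln\sum_aP(a)e^{h(a)}$. The supremum over $h$ is $KL(Q\|P)$. For $Q>0$ and $h=\ln(Q/P)$, the imitation rule has action law $Q$ and attains the maximum in (A.1). It therefore gives equality.

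*Part (b).* Given $\xi$, the decision is logit with values $v_\theta+\xi$. Apply part (a) conditionally, and average using the joint convexity of $KL$.

*Part (c).* Let $\pi$ be the probability that the rule chooses a suboptimal action. The total variation distance between $Q$ and $P$ is at most $\pi$, so

$$
KL(Q\|P)\le\sum_a\frac{(Q(a)-P(a))^2}{P(a)}\le\frac{2\pi^2}{\iota}.
$$

By a union bound over pairs of actions, the probability that some suboptimal action costs at most $t$ is at most $B|A|^2t$. The expected cost is therefore at least $\int_0^\infty(\pi-B|A|^2t)_+\,dt=\pi^2/(2B|A|^2)$. Dividing the two bounds gives the claim. ∎

**Lemma A.1.**

(a) For every $\rho$, $U(\cdot,\rho)$ is continuous, nondecreasing and concave on $[0,1]$.

(b) Suppose that Assumption 1 holds and $\kappa_\theta\le\kappa<\infty$. Fix $x$, and write $P_a\equiv P_\theta(a|x)$ and $C_a\equiv\kappa c_\theta(a,x,\epsilon)$. For all $(q_a)\in[0,1]^A$ and $\rho\in\mathbb R$,

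$$
E\max_aU(q_a,\rho-C_a)\le U\Big(\sum_aP_aq_a,\ \rho\Big).
$$

**Proof.** *Part (a).* The case $\rho<0$ is trivial. Otherwise let $r\equiv\sqrt{2\rho}$. Continuity is immediate. On $(0,T(r))$, the derivative is $\exp(rZ(q)-r^2/2)$, which is positive and nonincreasing in $q$. On $[T(r),1]$, the function equals one.

*Part (b).* If $\rho<0$, both sides vanish. If $\rho=0$, only the optimal action contributes, and both sides equal $\sum_aP_aq_a$. Let $\rho>0$ and $r\equiv\sqrt{2\rho}$. By monotonicity and continuity, we may assume that every $q_a$ is positive.

Set $z_a\equiv Z(q_a)$, $\bar z\equiv Z(\sum_aP_aq_a)$ and $d\equiv\bar z-r$. The right side is $T(d)$, which equals one if $d\le0$. Assume therefore that $d>0$. Define

$$
y(z)\equiv\begin{cases}(r^2-z^2)/2,&0\le z<r,\\ r(r-z),&z\ge r,\end{cases}\qquad\qquad\psi(Y)\equiv\frac2r\int_0^\infty t\phi(t)\,(Y+rt)_+\,dt.
$$

The function $\psi$ is nonnegative and nondecreasing. Integration by parts gives $\psi(Y)=T(-Y/r)$ for $Y\le0$. In particular, $\psi(Y)\ge1$ for $Y\ge0$.

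*Step 1.* We show that, for all $z\ge0$ and $C\ge0$,

$$
U(T(z),\rho-C)\le\psi(y(z)-C).\tag{A.2}
$$

If $C>\rho$, the left side is zero. If $C\le y(z)$, the right side is at least one. In the remaining case, let $s\equiv\sqrt{r^2-2C}\in[0,r]$. It suffices to show that $z-s\ge(C-y(z))/r$.

- For $z\ge r$, this reads $s\le r-C/r$. It holds because $r-C/r>0$ and $(r-C/r)^2\ge s^2$.
- For $z<r$, we have $0<C-y(z)=(z-s)(z+s)/2\le r(z-s)$.

This proves (A.2). With $Y\equiv\max_a[y(z_a)-C_a]$, it remains to show that $E[\psi(Y)]\le T(d)$.

*Step 2.* For $h\in\mathbb R^A$, consider the rule that maximizes $h_a-C_a$, and let $Q$ be its action law. By (2.1) and Jensen's inequality,

$$
E\max_a\,[h_a-C_a]\le\sum_aQ_ah_a-KL(Q\|P)\le\ln\sum_aP_ae^{h_a}.
$$

Take $h_a=(y(z_a)+rt)_+$. Some $C_a$ is zero, so $(Y+rt)_+\le\max_a[h_a-C_a]$. Now apply $\ln M\le k+Me^{-k}-1$ with $k=r(t-d)_+$ to obtain

$$
E(Y+rt)_+\le r(t-d)_++\sum_aP_a\Big[e^{(y(z_a)+rt)_+-r(t-d)_+}-1\Big].
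$$

Multiply by $2t\phi(t)/r$ and integrate over $t>0$. This gives

$$
E[\psi(Y)]\le T(d)+\sum_aP_aH(z_a),\tag{A.3}
$$

where

$$
H(z)\equiv\frac2r\int_0^\infty t\phi(t)\Big[e^{(y(z)+rt)_+-r(t-d)_+}-1\Big]dt.
$$

*Step 3.* Since $y(\bar z)=-rd$, we have $H(\bar z)=0$. Also $y'(z)=-\min\{z,r\}$. For $t>0$, the inequality $y(z)+rt>0$ holds exactly when $t>(z-r)_+$. Dominated convergence justifies differentiating under the integral, which gives

$$
-H'(z)=\frac{2\min\{z,r\}}r\int_{(z-r)_+}^\infty t\phi(t)\,e^{y(z)+r\min\{t,d\}}\,dt\ \le\ 2e^{y(z)+rd}\,\phi\big((z-r)_+\big).
$$

Equality holds for $z\ge\bar z$, because then $\min\{z,r\}=r$ and $t\ge d$ throughout the integral.

On both branches of $y$, direct computation gives $e^{y(z)}\phi((z-r)_+)=e^{r^2/2}\phi(z)$. Let $\Lambda\equiv e^{rd+r^2/2}$. We have shown that $-H'(z)\le-\Lambda T'(z)$ for $z>0$, with equality for $z\ge\bar z$. Integrating between $z$ and $\bar z$ gives

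$$
H(z)\le\Lambda\,[T(z)-T(\bar z)]\qquad\text{for all }z\ge0.
$$

Finally, $\sum_aP_aT(z_a)=T(\bar z)$. Hence $\sum_aP_aH(z_a)\le0$, and (A.3) completes the proof. ∎

**Lemma A.2.** In the logit model with scale $\sigma$, the imitation rule for $Q$ at $x$ has action law $Q$ and expected cost $\sigma KL(Q\|P_\theta(\cdot|x))$. Suppose that states are i.i.d. and that agents imitate fixed CCPs with $|h|\le\bar h$ at every state. Then the costs are i.i.d. and $\mathrm{Var}(R_n)\le2\sigma\bar h\,E[R_n]$.

**Proof.** The first claim was shown in the proof of Lemma 2.1(a). If the rule chooses $a$ and the optimal action is $a^*$, its cost is at most $\sigma[h(a)-h(a^*)]\le2\sigma\bar h$. Hence $E[c^2]\le2\sigma\bar h\,E[c]$, and the claim follows by summing over observations. ∎
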